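# Chord Line Search Algorithms for Ill-Conditioned Signal Estimation with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of a signal in a nonconvex set, such as the range of a generative network, that is accessed through projections. Projected gradient descent is known to succeed when the restricted condition number $\kappa$ of the loss is below 2, and Hegde (2018) left open how to relax this requirement. We settle the question by adapting a line search that Yang, Pesavento, Chatzinotas and Ottersten designed for difference-of-convex regularizers. We obtain i) linear convergence for $\kappa<m+1$, with one projection per iteration, if the curvature conditions extend to averages of $m$ points of the set; ii) an exponential lower bound on the number of oracle calls for $\kappa>m+1$, so that the constant 2 is optimal under the original assumptions; and iii) the sample complexity of regression with correlated Gaussian features. For a model of complexity $K$ and a covariance with condition number $\chi$, oracle-efficient algorithms reach constant relative accuracy with $\Theta(\chi K)$ samples if the covariance is unknown, and with $\Theta(\sqrt\chi K)$ samples if it is known.

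**Index Terms**—Generative Priors, Line Search, Oracle Complexity, Restricted Condition Number, Successive Convex Approximation

## I. Introduction

The subject of this paper is the estimation problem

$$\text{minimize } f(x)\quad\text{subject to } x\in C,\tag{1}$$

where $f$ is a differentiable loss and $C\subseteq\mathbb R^d$ is a nonconvex signal model. The leading example is the range of a generative network [1]. The model is used through a projection oracle, and the goal is to recover a signal $x^\star\in C$ at which the gradient of $f$ is small.

The standard algorithm is projected gradient descent (PGD). It has been analyzed for unions of subspaces [2] and for generative priors [3]–[5], under the requirement that $f$ be nearly isotropic on $C$. In particular, Hegde [4] proves linear convergence if the ratio $\kappa$ of the restricted smoothness and strong convexity constants is below 2. He calls this "a fairly stringent assumption" and "one that we do not know at the moment how to relax" [4, Sec. III-A]. Sufficiently many isotropic Gaussian measurements give the required conditioning [6]. With correlated features, however, $\kappa$ can exceed 2 at every sample size.

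Other guarantees need more information about $C$. The theory in [7] is local and depends on the curvature of the set, and [8] assumes random network weights. For sparse vectors, any $\kappa$ can be handled by enlarging the sparsity level, by a factor $O(\kappa^2)$ in [9] and $O(\kappa)$ in [10], [11]; see [12] on the associated computational barrier. These methods rely on thresholding. Their analogue for a general model would project onto a sum of several copies of $C$, which the oracle does not provide.

Our starting point is the successive convex approximation (SCA) framework of Yang, Pesavento, Chatzinotas and Ottersten [13], which builds on [14]. For an objective $f+g^+-g^-$ with convex $g^\pm$, they linearize $g^-$, compute a best response, and search along the segment toward it with $g^+$ replaced by its chord. The search never evaluates $g^+$ inside the segment. We observe that it therefore makes sense even when $g^+$ is nonconvex and infinite there, provided the chord value is carried over to the next iteration. The iterate then represents a mixture of points of $C$, and the algorithm penalizes the variance of that mixture. This yields the following results.

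- *Larger condition numbers.* If the curvature conditions hold for averages of $m$ points of $C$, then $\kappa<m+1$ suffices for linear convergence from any initial point in $C$.
- *Sharpness.* For every $m$ and $\kappa>m+1$, every black-box algorithm needs exponentially many oracle calls on some ReLU generator. The case $m=1$ shows that the constant in [4] cannot be increased under the assumptions made there.
- *Optimal sample complexity.* For Gaussian features whose covariance has condition number $\chi$, oracle efficiency costs a factor of order $\chi$ in the sample size. Knowing the covariance reduces the factor to order $\sqrt\chi$. Both orders are optimal.

Sec. II states the assumptions and two applications. Sec. III develops the algorithm, Secs. IV and V treat the applications, and Sec. VI concludes. All proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_\Sigma^2=x^T\Sigma x$, and $\otimes$ is the Kronecker product. We write $[x]_a^b$ for elementwise clipping to $[a,b]$ and $x_+=\max(x,0)$. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences.

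## II. Problem Formulation

Let $C$ be closed and nonempty. As in [4], the oracle returns a point $P(q)\in C$ such that

$$\|P(q)-q\|^2\le\min_{z\in C}\|z-q\|^2+\varepsilon.\tag{2}$$

It is exact if $\varepsilon=0$. For an integer $m\ge1$, define

$$C_m=\Big\{\frac1m\sum_{i=1}^m z_i: z_i\in C\Big\},\qquad D(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle.$$

We assume that, for some $0<\mu\le L$:

(A1) $\min\{D(x,z),D(z,x)\}\ge\frac\mu2\|x-z\|^2$ for all $x\in C_m$ and $z\in C$;

(A2) $D(x',x)\le\frac L2\|x'-x\|^2$ whenever $x,x'\in C_m$ have representations that differ in one of the $m$ points.

Set $\kappa=L/\mu$. For $m=1$, these are the conditions of [4, Def. 2]. If $f$ is quadratic with Hessian $H$, they say that $h^THh\ge\mu\|h\|^2$ on $C_m-C$ and $h^THh\le L\|h\|^2$ on $C-C$.

The noise level at a reference signal $x^\star\in C$ is

$$\nu=\sup_{z\in C\setminus\{x^\star\}}\frac{|\langle\nabla f(x^\star),z-x^\star\rangle|}{\|z-x^\star\|}\le\|\nabla f(x^\star)\|.\tag{3}$$

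### A. Example Application: Inverse Problems with Generative Priors

Here $C$ is the range of a network $G$, and $f$ measures the fit to linear or nonlinear observations. For noiseless linear observations $y=Ax^\star$ and $f(x)=\frac12\|Ax-y\|^2$, we have $\nu=0$. Assumption (A1) then makes $x^\star$ the unique solution of (1), whatever the value of $\kappa$. The question is whether a small number of projections can find it.

### B. Example Application: Regression with Correlated Gaussian Features

We say that $C$ has *complexity* $K\ge1$ if it lies in a union of $J$ subspaces $V_j$ with $\max_j\dim V_j+\log J\le K$. A ReLU generator with latent dimension $k$, depth $\ell$ and width $N$ has $K=O(k\ell\log N)$ [1]. The $s$-sparse vectors have $K=O(s\log(ed/s))$.

We observe

$$y=Ax^\star+\sigma\xi,\tag{4}$$

where the $n$ rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors and $\xi\sim\mathcal N(0,I)$ is independent of $A$. For some $\chi\ge1$, we assume

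$$\Sigma\succeq I,\qquad\|z-z'\|_\Sigma^2\le\chi\|z-z'\|^2\quad\text{for all }z,z'\in C.\tag{5}$$

This holds in particular if $I\preceq\Sigma\preceq\chi I$. Exhaustive least squares over $C$ needs only $O(K)$ samples, regardless of $\chi$. We determine how many an oracle-efficient algorithm needs.

## III. The Proposed Chord Line Search Algorithms

Throughout this section, assume $\kappa<m+1$ and put

$$\tau=\frac{L-\mu}{m},\qquad\theta=1-\frac\tau\mu=1-\frac{\kappa-1}{m}\in(0,1].\tag{6}$$

Let $\iota_C$ equal $0$ on $C$ and $+\infty$ elsewhere. For $a>0$, write $\iota_C=g^+-g^-$ with

$$g^+=\iota_C+\tfrac a2\|\cdot\|^2,\qquad g^-=\tfrac a2\|\cdot\|^2.$$

The state at iteration $t$ is the law of a finitely supported random point $Z^t\in C$. Its mean is $x^t$ and its variance is $v^t=\mathbb E\|Z^t-x^t\|^2$. We use $\mathbb Eg^+(Z^t)$ in place of the possibly infinite value $g^+(x^t)$. The objective becomes

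$$f(x^t)+\mathbb Eg^+(Z^t)-g^-(x^t)=f(x^t)+\tfrac a2v^t.$$

Following [13], we linearize $g^-$ at $x^t$ and replace $f$ by a proximal approximation, here with weight $b-a\ge0$. Up to a constant, the approximate function is $\langle\nabla f(x^t),z-x^t\rangle+\frac b2\|z-x^t\|^2$ on $C$. Its best response is one projection:

$$z^t=P\big(x^t-\nabla f(x^t)/b\big),\qquad p^t=z^t-x^t.\tag{7}$$

There are two rules for adding $z^t$ to the mixture.

*Exact line search (convex quadratic $f$).* Give $z^t$ the weight $\gamma$ and the old mixture the weight $1-\gamma$. Then

$$x^{t+1}=x^t+\gamma p^t,\qquad v^{t+1}=(1-\gamma)v^t+\gamma(1-\gamma)\|p^t\|^2.\tag{8}$$

The chord of $g^+$ minus the linearization of $g^-$ has slope $\frac a2(\|p^t\|^2-v^t)$. The line search of [13] therefore reads

$$\begin{aligned}\gamma^t&=\underset{0\le\gamma\le1}{\arg\min}\Big\{f(x^t+\gamma p^t)+\gamma\tfrac a2\big(\|p^t\|^2-v^t\big)\Big\}\\&=\left[-\frac{\langle\nabla f(x^t),p^t\rangle+\frac a2(\|p^t\|^2-v^t)}{(p^t)^THp^t}\right]_0^1.\end{aligned}\tag{9}$$

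If the denominator vanishes, the better endpoint is taken. Only $x^t$ and the scalar $v^t$ need to be stored.

*Exchange step (general $f$).* The assumptions say nothing about a general $f$ outside $C_m$. We therefore keep $Z^t$ uniform on a list $z_1,\dots,z_m\in C$. The new point $z^t$ replaces the entry $z_i$ that minimizes

$$u_i=\langle\nabla f(x^t),z^t-z_i\rangle+\tfrac\mu2\big(\|p^t\|^2-\|z_i-x^t\|^2\big)+\tfrac\tau2\|z^t-z_i\|^2.\tag{10}$$

This is a rounded chord step: the average of the $m$ candidate mixtures is the mixture in (8) with $\gamma=1/m$.

The parameters are listed below. The constants $\gamma_0$ and $\theta_0$ are used only in the analysis. Both rules satisfy $\mu\le a\le b\le2\mu$.

| Rule | $a$ | $b$ | $\gamma_0$ | $\theta_0$ |
|---|---|---|---|---|
| Exact line search | $\mu+\tau$ | $\mu+\tau+\theta\mu/2$ | $\theta/(2\kappa)$ | $\theta/4$ |
| Exchange step | $\mu$ | $\mu+\tau$ | $1/m$ | $\theta$ |

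The line search produces iterates outside $C_m$. The next proposition shows that the variance pays for the curvature lost there.

**Proposition 1** (Curvature at a mixture). *Let $f$ be a convex quadratic satisfying (A1)–(A2). If a finitely supported random point of $C$ has mean $x$ and variance $v$, then for every $z\in C$,*

$$\mu\|x-z\|^2-\tau v\le(x-z)^TH(x-z)\le L\big(\|x-z\|^2+v\big).\tag{11}$$

*Proof:* Given in Appendix A.

Fix $x^\star\in C$ and define

$$\Phi^t=f(x^t)-f(x^\star)+\tfrac a2v^t,\qquad\Psi^t=D(x^t,x^\star)+\tfrac a2v^t,\qquad\rho_t^2=\|x^t-x^\star\|^2+v^t.$$

**Proposition 2** (Sufficient descent). *Under (A1)–(A2), both rules satisfy $\Psi^t\ge\frac\mu2\rho_t^2$, $|\Phi^t-\Psi^t|\le\nu\rho_t$, and*

$$\Phi^{t+1}\le\Phi^t-\gamma_0\big(\theta_0\Psi^t-\nu\rho_t-\mu\varepsilon\big).\tag{12}$$

*Proof:* Given in Appendix A.

> **Algorithm 1:** Chord line search for problem (1)
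>
> **Data:** $x^0\in C$, $Z^0=x^0$, $v^0=0$, $t=0$, and an iteration budget.
>
> **S1:** Compute the best response $z^t$ from (7).
>
> **S2:** Compute the stepsize (9), or the index minimizing (10).
>
> **S3:** Apply (8), or carry out the exchange.
>
> **S4:** Increase $t$ by one. Return $x^t$ if the budget is spent, and otherwise repeat from **S1**.

**Theorem 3** (Linear convergence). *Suppose that (A1)–(A2) hold with $\kappa<m+1$. For every $x^\star\in C$ and $t\ge0$, Algorithm 1 satisfies*

$$\frac\mu2\|x^t-x^\star\|^2\le\Psi^t\le2\Big(1-\frac{\gamma_0\theta_0}2\Big)^t\big(f(x^0)-f(x^\star)\big)+\frac{11\nu^2}{\theta_0^2\mu}+\frac{4\mu\varepsilon}{\theta_0}.\tag{13}$$

*Proof:* Given in Appendix A.

**On feasibility.** One more projection gives an estimate in $C$, since (2) implies $\|P(x^t)-x^\star\|\le2\|x^t-x^\star\|+\sqrt\varepsilon$.

**On the convergence speed.** If $m=\lceil2\kappa\rceil$, then $\theta\ge1/2$. Either rule halves the first term of (13) every $O(\kappa)$ iterations, and each iteration uses one gradient and one projection.

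**On the connection to PGD [4].** For $m=1$, the exchange rule is PGD with stepsize $1/L$, and the condition is $\kappa<2$. For large $m$, the gradient step in (7) has size about $1/\mu$, which can be much longer. The chord step makes this safe.

**On the connection to the SCA framework [13].** The proofs in [13] use an auxiliary variable for the value of $g^+$ and reset it to $g^+(x^t)$ at each iteration, which convexity justifies. Here the auxiliary value $\mathbb Eg^+(Z^t)$ is never reset. Its excess over $g^-(x^t)$ supplies the variance penalty that offsets $\tau v$ in (11).

**On other related ideas.** A long projected step followed by averaging appears in the block Frank–Wolfe method for trace-norm balls [15]. A variance penalty on mixtures is used in $Q$-aggregation [16]. Proposition 1 applies Maurey's sampling argument [17], in the manner of the transfer principle for sparse vectors in [18].

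## IV. Inverse Problems with Generative Priors

Theorem 3 relaxes the condition $\kappa<2$ at the price of extending the curvature assumptions to $C_m$. We now show that this price is necessary.

A *$T$-query algorithm* is a randomized procedure that receives $A$ and $y$, makes at most $T$ adaptive queries, and returns a vector $\hat x$. Each query is either an exact projection onto $C$ or an evaluation of $G$. All other computation is free, but the weights of $G$ are not disclosed.

**Theorem 4** (Sharpness of the threshold). *Let $m\ge1$, $0<\eta\le1$, $J=\lceil2(m+1)/\eta\rceil$, and let $k\ge\log_2J$ be an integer. There are a matrix $A$ and a random instance $(G,P,x^\star)$, with $x^\star\in C=\operatorname{range}(G)$ and $y=Ax^\star$, such that:*

*(i) $G$ is a ReLU network with three hidden layers, latent dimension $O(k)$ and width $O(Jk)$.*

*(ii) With $\kappa=m+1+7m\eta$, every linear combination $h$ of $m+1$ points of $C$ satisfies $\|h\|^2/\kappa\le\|Ah\|^2\le\|h\|^2$. In particular, $f(x)=\frac12\|Ax-y\|^2$ satisfies (A1)–(A2) with this $\kappa$.*

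*(iii) Every $T$-query algorithm has $\|\hat x-x^\star\|^2\ge\frac\eta4\|x^\star\|^2$ with probability at least $1-3(T+1)e^{-\eta^2k/8}$.*

*Proof:* Given in Appendix B.

**On the question in [4].** Take $m=1$. For any fixed $\kappa>2$, recovery requires a number of queries exponential in the latent dimension, even with noiseless linear measurements and exact projections. The same applies to approximating the optimal value of (1) at a feasible point, because $f(\hat x)\ge\|\hat x-x^\star\|^2/(2\kappa)$ on $C$.

The set in [4] is also assumed bounded. This makes no difference. Our $C$ is a union of subspaces, so a projection onto its intersection with a centered ball is obtained by rescaling $P(q)$.

## V. Regression with Correlated Gaussian Features

*Related work.* For sparse vectors, the restricted eigenvalue analysis of the Lasso uses order $\chi s\log d$ samples in the worst case over (5) [19]. When $\Sigma$ is known, the method of [20] tolerates a few outlying eigenvalues, but its bound remains linear in the ratio of the others. When $\Sigma$ is unknown, negatively spiked covariances give evidence of computational hardness [21], [22]. We borrow those covariances for Theorem 6(i).

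*Proposed algorithm.* If $\Sigma$ is unknown, we apply Algorithm 1 to $f(x)=\|Ax-y\|^2/(2n)$ with

$$\mu=\tfrac12,\qquad L=2\chi,\qquad m=\lceil8\chi\rceil.$$

If $\Sigma$ is known, we can choose a better approximate function. Set $H=\Sigma+\sqrt\chi\,\Sigma^{1/2}$. Given an estimate $w$ and a batch $(A,y)$ of $n_0$ samples, define

$$f_w(x)=\tfrac12(x-w)^TH(x-w)+\tfrac1{n_0}\big\langle H\Sigma^{-1}A^T(Aw-y),\,x-w\big\rangle.\tag{14}$$

Up to a constant, this is half the squared $H$-distance to the usual debiased estimate [23]. Changing the metric of a least squares problem is also the idea behind the preconditioned Lasso [24]. What matters here is the particular metric. The term $\sqrt\chi\,\Sigma^{1/2}$ raises the curvature bound from $1$ to $\sqrt\chi$, while it only doubles the bound on the gradient noise along $C-C$.

> **Algorithm 2:** Chord line search with known covariance
>
> **Data:** $w^0=x^0\in C$, $j=0$, and $E$ independent batches of $n_0$ samples.
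>
> **S1:** Form $f_{w^j}$ from batch $j+1$ according to (14).
>
> **S2:** Starting at $x^0$, run $\lceil c\sqrt\chi(E+\log\chi)\rceil$ iterations of Algorithm 1 on $f_{w^j}$, with $\mu=\sqrt\chi$, $L=2\chi$ and $m=\lceil4\sqrt\chi\rceil$. Call the result $w^{j+1}$.
>
> **S3:** Increase $j$ by one. Return $w^E$ if $j=E$, and otherwise repeat from **S1**.

**Theorem 5** (Sufficient sample sizes). *Let $C$ have complexity $K$, let the oracle be exact, and assume (4)–(5). For $0<\delta<1$, put $K_\delta=K+\log(2/\delta)$.*

*(i) If $n\ge c\chi K_\delta$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for all $t$,*

$$\|x^t-x^\star\|_\Sigma^2\le8\Big(1-\frac1{c\chi}\Big)^tf(x^0)+\frac{c\chi\sigma^2K_\delta}{n}.$$

*(ii) If $n_0\ge c\sqrt\chi K_\delta$, then with probability at least $1-E\delta$, Algorithm 2 satisfies*

$$\|w^E-x^\star\|_\Sigma^2\le2^{1-E}\|x^0-x^\star\|_\Sigma^2+\frac{c\sqrt\chi\,\sigma^2K_\delta}{n_0}.$$

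*Proof:* Given in Appendix C.

**Theorem 6** (Necessary sample sizes). *Let $\chi\ge1$, $J=2\lceil\chi\rceil$, and let $k\ge\log_2J$ be an integer. Consider either of the following settings:*

*(i) $\Sigma$ is not given to the algorithm, and $n\le2^{-10}\chi k$;*

*(ii) $\Sigma$ is given to the algorithm, and $n\le2^{-10}\sqrt\chi\,k$.*

*There is a random instance of (4) with $\sigma=0$ and $I\preceq\Sigma\preceq\chi I$, in which $C$ contains $0$, has complexity at most $3k$, and is the range of a network as in Theorem 4(i), such that every $T$-query algorithm has*

$$\|\hat x-x^\star\|_\Sigma^2\ge\tfrac12\|x^\star\|_\Sigma^2$$

*with probability at least $1-c(T+1)e^{-k/c}$.*

*Proof:* Given in Appendix D.

**On optimality.** Take $x^0=0$ and $\sigma=0$ in Theorem 5, with $E=3$ in part (ii). The algorithms beat the error in Theorem 6 using $O(\chi K)$ and $O(\sqrt\chi K)$ samples, respectively, and polynomially many projections. Both sample sizes are therefore optimal up to absolute constants.

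**On sparse regression.** For $s$-sparse vectors the oracle is hard thresholding, so Algorithm 2 runs in polynomial time. It uses $O(\sqrt\chi\,s\log(ed/s))$ samples per halving of the prediction error, down to the noise term in Theorem 5(ii). We are not aware of an earlier square-root dependence on $\chi$ even in this special case.

## VI. Concluding Remarks

The chord line search of [13] extends to arbitrary constraint sets once the chord value is kept as part of the state. The resulting algorithm attains the threshold $\kappa<m+1$, which is optimal and answers the question in [4]. It also attains the optimal sample sizes for correlated Gaussian regression, with and without knowledge of the covariance.

The results have three limits. The boundary case $\kappa=m+1$ is not decided. The lower bounds concern black-box access, so they do not exclude algorithms that inspect the network weights or exploit a particular model. Finally, Algorithm 2 uses a fresh batch for each halving, so at high accuracy its sample size exceeds the lower bound by a logarithmic factor.

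## Appendix A: Proof of Propositions 1 and 2 and Theorem 3

*Proof of Proposition 1:* Let $Z$ be the random point, $Z'$ an independent copy, and $X\in C_m$ the average of $m$ independent copies. By (A2),

$$\mathbb E\|Z-x\|_H^2=\tfrac12\mathbb E\|Z-Z'\|_H^2\le\tfrac L2\mathbb E\|Z-Z'\|^2=Lv.$$

Applying (A1) to $X$ and taking expectations gives

$$\mu\Big(\|x-z\|^2+\frac vm\Big)\le\mathbb E\|X-z\|_H^2\le\|x-z\|_H^2+\frac{Lv}m.\tag{15}$$

This is the lower bound in (11). The upper bound follows from Jensen's inequality and (A2):

$$\|x-z\|_H^2\le\mathbb E\|Z-z\|_H^2\le L\big(\|x-z\|^2+v\big).\qquad\blacksquare$$

*Proof of Proposition 2:* Omit the index $t$, and write $h=x-x^\star$, $D=D(x,x^\star)$ and $D'=D(x^\star,x)$. Since $\rho^2=\mathbb E\|Z-x^\star\|^2$, definition (3) gives

$$|\Phi-\Psi|=|\langle\nabla f(x^\star),h\rangle|\le\nu\,\mathbb E\|Z-x^\star\|\le\nu\rho.$$

Compare the best response with $x^\star$ in (2). Using $b\le2\mu$ and $D+D'=\langle\nabla f(x)-\nabla f(x^\star),h\rangle$, we obtain

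$$\begin{aligned}Q:=\langle\nabla f(x),p\rangle+\tfrac b2\|p\|^2&\le-\langle\nabla f(x),h\rangle+\tfrac b2\|h\|^2+\mu\varepsilon\\&\le-D-D'+\tfrac b2\|h\|^2+\nu\rho+\mu\varepsilon.\end{aligned}\tag{16}$$

i) *Exact line search.* Here $D=D'\ge\frac\mu2\|h\|^2-\frac\tau2v$ by (11). Since $a=\mu+\tau$, this gives $\Psi\ge\frac\mu2\rho^2$.

By (8), the variance after a step $\gamma$ is at most $v+\gamma(\|p\|^2-v)$. Compare the minimizer in (9) with $\gamma_0\in(0,1]$ and apply the upper bound in (11):

$$\begin{aligned}\Phi^{t+1}-\Phi&\le\gamma_0\Big[\langle\nabla f(x),p\rangle+\tfrac a2(\|p\|^2-v)+\tfrac{\gamma_0L}2(\|p\|^2+v)\Big]\\&=\gamma_0\Big[Q-\tfrac12\big(a-\tfrac{\theta\mu}2\big)v\Big].\end{aligned}$$

The equality uses $\gamma_0L=\theta\mu/2=b-a$. Since $b=(2-\theta/2)\mu\le(2-\theta_0)\mu$, the lower bound on $D$ gives

$$-2D+\tfrac b2\|h\|^2\le-\theta_0D+\tau v.$$

Moreover, $\frac12(a-\theta\mu/2)-\tau=\theta\mu/4\ge\theta_0a/2$. Substituting these two bounds and (16) yields (12).

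ii) *Exchange step.* Here $x\in C_m$ and $a=\mu$, so (A1) gives $\Psi\ge\frac\mu2\rho^2$. Replacing $z_i$ by $z$ changes the mean by $(z-z_i)/m$ and the variance by

$$\frac{\|p\|^2-\|z_i-x\|^2}{m}-\frac{\|z-z_i\|^2}{m^2}.$$

By (A2), it changes $\Phi$ by at most $u_i/m$. The average of $\|z-z_i\|^2$ over $i$ is $\|p\|^2+v$, so the average of $u_i$ is $Q-\frac{\theta\mu}2v$. Hence

$$\Phi^{t+1}-\Phi\le\frac1m\Big[Q-\frac{\theta\mu}2v\Big].$$

Since $b=(2-\theta)\mu$, assumption (A1) gives $-D-D'+\frac b2\|h\|^2\le-\theta D$. Together with (16), this proves (12). ∎

*Proof of Theorem 3:* By Proposition 2 and $\theta_0\le1$,

$$\theta_0\Psi^t-\nu\rho_t\ge\frac{\theta_0}2\Phi^t+\frac{\theta_0\mu}4\rho_t^2-\frac32\nu\rho_t\ge\frac{\theta_0}2\Phi^t-\frac{9\nu^2}{4\theta_0\mu}.$$

Insert this into (12) and iterate:

$$\Phi^t\le\Big(1-\frac{\gamma_0\theta_0}2\Big)^t\Phi^0+\frac{9\nu^2}{2\theta_0^2\mu}+\frac{2\mu\varepsilon}{\theta_0}.$$

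Also, $\nu\rho_t\le\frac\mu4\rho_t^2+\nu^2/\mu\le\frac12\Psi^t+\nu^2/\mu$, so $\Psi^t\le2\Phi^t+2\nu^2/\mu$. Since $\Phi^0=f(x^0)-f(x^\star)$, the bound (13) follows. ∎

## Appendix B: Proof of Theorem 4

We use the spherical cap bound [25]. If $u$ is uniform on the unit sphere of $\mathbb R^k$, then for fixed $q$ and $s>0$,

$$\Pr\big(|\langle q,u\rangle|>s\|q\|\big)\le2e^{-ks^2/2}.\tag{17}$$

Both lower bounds hide one line among known subspaces. Let $V_1,\dots,V_J$ be fixed subspaces with orthogonal projectors $\Pi_j$ and union $C^\circ$. Let $(A,y,x^\star)$ be random, and put $C=C^\circ\cup\operatorname{span}(x^\star)$. Call a vector $q$ *revealing* if

$$\langle q,x^\star\rangle^2>\|x^\star\|^2\max_j\|\Pi_jq\|^2.$$

This says that the line is strictly closer to $q$ than $C^\circ$ is.

**Lemma 7** (Hiding a line). *Suppose $\dim V_j\le k$ and $J\le2^k$. There are an exact projection onto $C$ and a random ReLU network with range $C$, three hidden layers, latent dimension $2k+1$ and width $O(Jk)$, with the following property. Every $T$-query algorithm has a reference run that depends only on its input and random seed. Outside an event of probability at most $T2^{-k}$, the actual run equals the reference run whenever no projection query of the reference run is revealing.*

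*Proof:* Fix an exact projection $P^\circ$ onto $C^\circ$. Let $P(q)$ be the projection onto the line if $q$ is revealing, and $P^\circ(q)$ otherwise.

For $\omega\in\{\pm1\}^k$, $\alpha\in\mathbb R$ and $\beta\in\mathbb R^k$, define

$$\phi_\omega(\alpha,\beta)=\big(\alpha-\|\beta-\alpha\omega\|_1\big)_+.$$

This function takes arbitrarily large values. It is positive only if $\alpha>0$ and $\operatorname{sign}(\beta)=\omega$.

Fix distinct $\omega_1,\dots,\omega_J$, and draw $\omega_0$ uniformly and independently of everything else. Set $\phi_0=\phi_{\omega_0}(\alpha,\beta)$ and $\phi_j=\phi_{\omega_j}(-\alpha,\beta)$ for $j\ge1$. At most one of these is positive. Choose $B_j\in\mathbb R^{d\times k}$ with column space $V_j$, and $B_0$ with column space $\operatorname{span}(x^\star)$. Then

$$G(\alpha,\beta,w)=\sum_{j=0}^JB_j[w]_{-\phi_j}^{\phi_j}$$

has range $C$. Three hidden layers compute the absolute values, the functions $\phi_j$, and the clipping $[w]_{-\phi}^\phi=(w+\phi)_+-(w-\phi)_+-\phi$.

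Let $G^\circ$ omit the term $j=0$. The reference run answers queries with $P^\circ$ and $G^\circ$. It is independent of $\omega_0$, so each of its evaluation queries has $\phi_0>0$ with probability at most $2^{-k}$. If this never happens and no projection query is revealing, the two runs agree by induction on the queries. ∎

*Proof of Theorem 4:* Let $s_j=e_j-\mathbf 1/J\in\mathbb R^J$, where $e_j$ is the $j$th unit vector. These vectors sum to zero and have norm at most 1. Any $m+1$ of them have a Gram matrix whose eigenvalues are at least $1-(m+1)/J\ge1/(1+\eta)$.

In the space $\mathbb R\times\mathbb R^{J(k+1)}\times\mathbb R^k$, let $V_j$ consist of the points

$$z_j(t,w)=\big(t/\sqrt\eta,\ s_j\otimes(t,w),\ \sqrt\eta\,w\big),\qquad t\in\mathbb R,\ w\in\mathbb R^k.$$

Draw $u$ uniformly from the unit sphere of $\mathbb R^k$, and set

$$x^\star=\big(1/\sqrt\eta,\ 0,\ \sqrt{1+\eta}\,u\big).$$

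Let $A$ delete the third block. Then $A$ and $y=Ax^\star$ do not depend on $u$. Lemma 7, applied with $k+1$ in place of $k$, gives part (i).

For part (ii), write $\|h\|^2=\|Ah\|^2+\|h_3\|^2$, where $h_3$ is the third block. It suffices to show $\|h_3\|^2\le m(1+7\eta)\|Ah\|^2$. After grouping terms by subspace,

$$h=\sum_{j\in I}z_j(t_j,w_j)-\lambda x^\star,$$

where either $|I|\le m$, or $|I|=m+1$ and $\lambda=0$. With $r=\sum_jt_j-\lambda$, the Gram bound gives

$$\|Ah\|^2\ge\frac{r^2}\eta+\frac1{1+\eta}\sum_{j\in I}\big(t_j^2+\|w_j\|^2\big).$$

In the first case,

$$\|h_3\|\le\sqrt{1+\eta}\,|r|+\sum_{j\in I}\big(\sqrt{1+\eta}\,|t_j|+\sqrt\eta\,\|w_j\|\big),$$

and the Cauchy–Schwarz inequality yields

$$\|h_3\|^2\le(1+\eta)\big[\eta+m(1+2\eta)\big]\|Ah\|^2\le m(1+7\eta)\|Ah\|^2.$$

In the second case, $h_3=\sqrt\eta\sum_jw_j$, so $\|h_3\|^2\le\eta(1+\eta)(m+1)\|Ah\|^2\le4m\eta\|Ah\|^2$. This proves (ii).

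For part (iii), consider a query $q=(q_1,q_2,q_3)$. Since the $s_j$ sum to zero,

$$\frac1J\sum_j\langle q,z_j(t,w)\rangle=\frac{q_1t}{\sqrt\eta}+\sqrt\eta\,\langle q_3,w\rangle.$$

Also, $\|z_j(t,w)\|^2\le(1+1/\eta)t^2+(1+\eta)\|w\|^2$. Maximizing the average over the pairs $(t,w)$ for which this bound equals 1 gives

$$\max_j\|\Pi_jq\|^2\ge\frac{q_1^2+\eta\|q_3\|^2}{1+\eta}.$$

On the other hand, $\|x^\star\|^2=(1+1/\eta)+\eta$, so the Cauchy–Schwarz inequality gives

$$\frac{\langle q,x^\star\rangle^2}{\|x^\star\|^2}\le\frac{q_1^2}{1+\eta}+\frac{1+\eta}\eta\langle q_3,u\rangle^2.$$

Thus $q$ is not revealing if $|\langle q_3,u\rangle|\le\eta\|q_3\|/2$.

The reference run is independent of $u$. By (17), this last inequality holds for all its projection queries and for its output, except with probability $2(T+1)e^{-\eta^2k/8}$. The exceptional event of Lemma 7 adds at most $Te^{-\eta^2k/8}$. Outside these events, the actual output satisfies $|\langle\hat x_3,u\rangle|\le\|\hat x_3\|/2$. Since $\|x^\star\|^2\le3/\eta$,

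$$\|\hat x-x^\star\|^2\ge\big\|\hat x_3-\sqrt{1+\eta}\,u\big\|^2\ge\tfrac34\ge\tfrac\eta4\|x^\star\|^2.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 5

We use the following bound [26]. For $N\ge r$, all singular values of an $N\times r$ standard Gaussian matrix lie in

$$\big[\sqrt N-\sqrt r-s,\ \sqrt N+\sqrt r+s\big]\tag{18}$$

with probability at least $1-2e^{-s^2/2}$.

A union bound gives the following consequence. Let $W$ be standard Gaussian with $n$ rows, fix a family of subspaces of complexity $K'$, and suppose $n\ge K'+\log(2/\delta)$. With probability at least $1-\delta$, any $g,g'$ lying in a common subspace of the family satisfy

$$\Big|g^T\Big(\frac{W^TW}n-I\Big)g'\Big|\le c\sqrt{\frac{K'+\log(2/\delta)}n}\,\|g\|\,\|g'\|.\tag{19}$$

Below we write $A=W\Sigma^{1/2}$.

i) The set $\Sigma^{1/2}(C_m-C)$ has complexity at most $(m+1)K$. By (19), with probability at least $1-\delta/2$,

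$$\tfrac12\|h\|_\Sigma^2\le\|Ah\|^2/n\le2\|h\|_\Sigma^2\quad\text{for all }h\in C_m-C.\tag{20}$$

Together with (5), this gives (A1)–(A2) with $\mu=1/2$ and $L=2\chi$. The choice of $m$ ensures $\theta\ge1/2$.

Condition on $A$, and apply (18) to the projections of $\xi$ onto the subspaces $A(V_i+V_j)$. With probability at least $1-\delta/2$, all these projections have norm at most $c\sqrt{K_\delta}$. Since $\nabla f(x^\star)=-\sigma A^T\xi/n$ and $\|Ah\|^2\le2\chi n\|h\|^2$ on $C-C$, we obtain

$$\nu^2\le c\chi\sigma^2K_\delta/n.$$

Let $X$ be the average of $m$ independent copies of $Z^t$. By Jensen's inequality, (20) and (15),

$$\|x^t-x^\star\|_\Sigma^2\le\mathbb E\|X-x^\star\|_\Sigma^2\le4D(x^t,x^\star)+\frac{2L}mv^t\le4\Psi^t.$$

The last step uses $L/m\le1/4$ and $a\ge1/2$. Part (i) now follows from (13), because $f(x^\star)\ge0$, $\theta_0\ge1/8$ and $\gamma_0\ge1/(16\chi)$.

ii) Put $M=H\Sigma^{-1/2}=\Sigma^{1/2}+\sqrt\chi I$. We have $H\succeq\sqrt\chi I$. For $h\in C-C$, condition (5) gives

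$$\|Mh\|\le2\sqrt\chi\,\|h\|,\qquad h^THh=\langle\Sigma^{1/2}h,Mh\rangle\le2\chi\|h\|^2.$$

Hence $f_w$ satisfies (A1)–(A2) with the parameters in Algorithm 2, and $\theta\ge1/2$.

Condition on the earlier batches, so that $w=w^j$ is fixed. Set

$$r=\Sigma^{1/2}(w-x^\star),\qquad\tilde r=(r,-\sigma),\qquad\tilde W=(W,\xi).$$

Then $\tilde W$ is standard Gaussian and $Aw-y=\tilde W\tilde r$. For $h\in C-x^\star$,

$$\langle\nabla f_w(x^\star),h\rangle=(Mh,0)^T\Big(\frac{\tilde W^T\tilde W}{n_0}-I\Big)\tilde r.$$

The vectors $(Mh,0)$ and $\tilde r$ lie in a common member of a fixed family of subspaces of complexity at most $K+2$. By (19), with probability at least $1-\delta$, the noise level of $f_w$ satisfies

$$\frac{\nu^2}\mu\le\frac{c\sqrt\chi K_\delta}{n_0}\big(\|w-x^\star\|_\Sigma^2+\sigma^2\big).\tag{21}$$

Write $\Delta_j=\|w^j-x^\star\|_\Sigma^2$. The initial gap of the inner run obeys

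$$f_w(x^0)-f_w(x^\star)\le\chi\Delta_0+\nu\sqrt{\Delta_0}\le2\chi\Delta_0+\nu^2/\mu.$$

Since $H\succeq\Sigma$, its output after $t$ iterations satisfies $\Delta_{j+1}\le2\Psi^t$. By (13) and (21),

$$\Delta_{j+1}\le8\chi\Big(1-\frac1{c\sqrt\chi}\Big)^t\Delta_0+\beta(\Delta_j+\sigma^2),\qquad\beta=\frac{c\sqrt\chi K_\delta}{n_0}.$$

The batch size ensures $\beta\le1/2$, and the iteration count makes the first term at most $2^{-E-1}\Delta_0$. Iterating gives $\Delta_E\le2^{1-E}\Delta_0+2\beta\sigma^2$. A union bound over the $E$ batches completes the proof. ∎

## Appendix D: Proof of Theorem 6

Let $d=Jk$, and split the coordinates into $J$ blocks of size $k$. These blocks are the subspaces $V_j$ of Lemma 7. The resulting set $C$ has complexity at most $k+\log(J+1)\le3k$. Since $\max_j\|\Pi_jq\|^2\ge\|q\|^2/J$, a vector $q$ is not revealing if

$$\langle q,x^\star\rangle^2\le\|q\|^2\|x^\star\|^2/J.\tag{22}$$

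Set $\lambda=\chi$ in setting (i) and $\lambda=\sqrt\chi$ in setting (ii). In both cases $n\le2^{-10}\lambda k\le2^{-11}d$. We construct $(\Sigma,x^\star)$, a vector $\bar x$ determined by $(A,y)$, and a vector $\zeta\sim\mathcal N(0,I_n)$ with two properties.

(a) Given $(A,y)$, every fixed $q$ satisfies $\Pr(|\langle q,x^\star-\bar x\rangle|>s\|q\|)\le2e^{-ds^2/4}$ for all $s>0$.

(b) With probability at least $1-ce^{-k/c}$, we have $\|x^\star\|\ge1/2$ and $\|\bar x\|\le4\|\zeta\|/\sqrt{\lambda d}$.

i) *Unknown covariance.* Let $x^\star=u$ be uniform on the unit sphere, and let $\Sigma=\chi I-(\chi-1)uu^T$. For independent standard Gaussian $W$ and $\zeta$, we can write

$$A=\sqrt\chi\,W(I-uu^T)+\zeta u^T,\qquad y=\zeta.$$

The component of $u$ in the row space of $A$ is $\bar x=A^T(AA^T)^{-1}y$. For every orthogonal matrix $O$, the triples $(u,A,y)$ and $(Ou,AO^T,y)$ have the same law. Given $(A,y)$, the remainder $u-\bar x$ is therefore uniform on a sphere of radius at most 1 in $\ker A$. This space has dimension at least $d/2$, so (17) gives (a).

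Next, $AA^T\succeq\chi W(I-uu^T)W^T$. By (18), applied to a $(d-1)\times n$ Gaussian matrix, the right side is at least $\frac{\chi d}4I$ with probability at least $1-ce^{-k/c}$. Hence $\|\bar x\|\le2\|\zeta\|/\sqrt{\chi d}$, which gives (b).

ii) *Known covariance.* Let $\Sigma=\operatorname{diag}(I_{d/2},\chi I_{d/2})$. Draw $x^\star\sim\mathcal N(0,\Sigma^{-1/2}/d)$ independently of $A=W\Sigma^{1/2}$, and split $W=(W_1,W_2)$ into halves. Given $A$, the covariance of $y$ is

$$S=W\Sigma^{1/2}W^T/d\succeq\sqrt\chi\,W_2W_2^T/d.$$

Put $\zeta=S^{-1/2}y$, and let

$$\bar x=\mathbb E[x^\star\mid A,y]=W^TS^{-1/2}\zeta/d.$$

The conditional law of $x^\star-\bar x$ is centered Gaussian with covariance at most $I/d$, which gives (a). By (18), with probability at least $1-ce^{-k/c}$,

$$\|W\|\le2\sqrt d,\qquad W_2W_2^T\succeq\tfrac d4I,$$

and the first half of $x^\star$ has norm at least $1/2$. These bounds give (b).

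The rest of the proof is common to both settings. By (18), $\|\zeta\|\le\sqrt{\lambda k}/16$ with probability at least $1-ce^{-k/c}$. Property (b) then gives $\|\bar x\|\le1/(4\sqrt J)$.

Given $(A,y)$ and the seed, the reference run is fixed. Let $\hat x$ be its output. Apply (a) with $s=1/(4\sqrt J)$ to its projection queries and to one additional vector, namely $\hat x$ in setting (i) and $\Sigma\hat x$ in setting (ii). Each application fails with probability at most $2e^{-k/64}$. When none fails and the preceding bounds hold, all these vectors satisfy

$$|\langle q,x^\star\rangle|\le\frac{\|q\|}{2\sqrt J}\le\frac{\|q\|\,\|x^\star\|}{\sqrt J},$$

which is (22). By Lemma 7, the actual run then also returns $\hat x$. The total failure probability is at most $c(T+1)e^{-k/c}$.

In setting (i), inequality (22) for $\hat x$ gives

$$\|\hat x-x^\star\|_\Sigma^2\ge\|\hat x-x^\star\|^2\ge(1-1/J)\|x^\star\|^2\ge\tfrac12\|x^\star\|_\Sigma^2,$$

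because $\|x^\star\|_\Sigma=\|x^\star\|$. In setting (ii), inequality (22) for $\Sigma\hat x$ gives

$$(\hat x^T\Sigma x^\star)^2\le\frac\chi J\|\hat x\|_\Sigma^2\|x^\star\|_\Sigma^2\le\tfrac12\|\hat x\|_\Sigma^2\|x^\star\|_\Sigma^2.$$

The squared $\Sigma$-distance from $x^\star$ to $\operatorname{span}(\hat x)$ is therefore at least $\frac12\|x^\star\|_\Sigma^2$. ∎

## References

[1] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," *ICML*, 2017.

[2] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," *IEEE Trans. Inf. Theory*, 2011.

[3] V. Shah and C. Hegde, "Solving linear inverse problems using GAN priors: An algorithm with provable guarantees," *ICASSP*, 2018.

[4] C. Hegde, "Algorithmic aspects of inverse problems using generative models," arXiv:1810.03587, 2018.

[5] A. Raj, Y. Li, and Y. Bresler, "GAN-based projector for faster recovery with convergence guarantees in linear inverse problems," *ICCV*, 2019.

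[6] S. Oymak, B. Recht, and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," *IEEE Trans. Inf. Theory*, 2018.

[7] R. F. Barber and W. Ha, "Gradient descent with non-convex constraints: Local concavity determines convergence," *Information and Inference*, 2018.

[8] P. Hand and V. Voroninski, "Global guarantees for enforcing deep generative priors by empirical risk," *COLT*, 2018.

[9] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NeurIPS*, 2014.

[10] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," *Information and Inference*, 2020.

[11] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," *ICML*, 2022.

[12] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

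[13] Y. Yang, M. Pesavento, S. Chatzinotas, and B. Ottersten, "Successive convex approximation algorithms for sparse signal estimation with nonconvex regularizations," arXiv:1806.10773, 2018.

[14] Y. Yang and M. Pesavento, "A unified successive pseudoconvex approximation framework," *IEEE Trans. Signal Process.*, 2017.

[15] Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, "Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls," *NeurIPS*, 2017.

[16] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy Q-aggregation," *Ann. Statist.*, 2012.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[18] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, 2016.

[19] G. Raskutti, M. J. Wainwright, and B. Yu, "Restricted eigenvalue properties for correlated Gaussian designs," *JMLR*, 2010.

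[20] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Feature adaptation for sparse linear regression," *NeurIPS*, 2023.

[21] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," *COLT*, 2024.

[22] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," *COLT*, 2024.

[23] A. Javanmard and A. Montanari, "Debiasing the Lasso: Optimal sample size for Gaussian designs," *Ann. Statist.*, 2018.

[24] J. Jia and K. Rohe, "Preconditioning the Lasso for sign consistency," *Electron. J. Statist.*, 2015.

[25] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[26] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
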